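# The Asymptotic Rate of a First-order Method Controls Its Finite Step Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the exact asymptotic rate $\rho$ of a time-invariant first-order method on smooth strongly convex functions controls the method at every finite horizon. The propagation of gradient errors is bounded in terms of $\rho$ and $L-m$ alone, and the triple momentum method attains this bound up to an absolute constant. For a minimal realization with $\rho\neq1$, the worst case $N$-step performance is therefore $\Theta(\rho^N)$, with no polynomial factor. We also determine how accurately $\rho$ can be certified from interpolation conditions on $T$ consecutive gradients. Over all methods and all condition ratios, the largest relative error is of order exactly $(\log T)/T$.

## I. Introduction

Two kinds of worst case guarantee are in common use for first-order methods. Performance estimation [2], [3] gives the exact bound $b_N$ on the error after $N$ steps. Integral quadratic constraints and Lyapunov functions [4], [5], [6] give upper bounds on the asymptotic rate $\rho$. Lee and Seiler [1] obtain both from the same doubly hyperdominant matrices. Their asymptotic bound $\rho_T$ uses a window of $T$ gradients. For the heavy-ball method, they observe that $b_N$ follows a constant multiple of $\rho_3^N$, where the constant is fitted to the plot.

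We ask how far apart $b_N$, $\rho^N$ and $\rho_T^N$ can be, and whether the answer depends on the algorithm. By definition, the rate determines $b_N$ only up to a subexponential factor. On quadratics, heavy-ball already has an extra factor of $N$. One might also expect methods with many states to need long windows. We prove three results.

1. If $\rho<1$ and a method started at the optimum receives gradient errors $e_k$, then
$$\|y_N-y_*\|\le \frac{34}{(L-m)(1-\rho)}\sum_{k<N}\rho^{N-k}\|e_k\|.$$
The constant does not depend on the method or on its order (Theorem 1).
2. For a minimal realization, $b_N=\Theta(\rho^N)$ if $\rho\ne1$. If $\rho=1$, then $b_N=O(N)$, and linear growth can occur (Theorem 2).
3. Every method satisfies $\rho\le\rho_T\le\rho\,(8T+8)^{4/T}$. For every large $T$, some method has $\rho_T\ge\rho\,T^{1/(10T)}$ (Theorem 3).

The exactness of multiplier tests in unrestricted dimension is known. Kharitenko and Scherer [7] prove it for stability. Pokutta and Stellato [8] find the exact rate of Nesterov's method. They bound the error at each larger rate, with a constant that depends on that rate. The closest work is that of Pasechnyuk-Vilensky and Takáč [9, Theorem 4.7]. They treat stationary methods with any finite memory and show that every rate above $\rho$ has a certificate with finitely many lags. Transient bounds for particular accelerated methods are given in [10]. To our knowledge, these works give no general bound at $\rho$ itself, no constant independent of the method, and no uniform rate of convergence in $T$.

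The second result is an analogue of Barabanov's theorem on products from an irreducible family of matrices [11]. The resulting two-sided estimate of $\rho$ is in the spirit of [12]. Arguments for matrix products concatenate trajectories. That is unavailable here, because a single function must generate the whole trajectory. Instead, we factor the multiplier as one factors a random walk into its ladder heights. Factoring multipliers goes back to Zames and Falb [13], and factorizations that give finite horizon inequalities are studied in [14]. What we exploit is that our factors have nonnegative coefficients, so their bounds depend on the rate alone.

**Notation:** Matrix norms are Frobenius norms. A sequence is identified with the power series $a(z)=\sum_k a_kz^k$. For $r>0$, let
$$\sigma(r):=\min\{r,1/r\},\qquad s_N(r):=\sum_{j=0}^N\sigma(r)^j .$$
Thus $s_N(r)\le N+1$, and $s_N(r)\le 1/(1-\sigma(r))$ if $r\neq1$.

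## II. Problem Statement

### A. Terminology

Let $0<m<L$. The class $S_{m,L}$ consists of the $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradients. We place the minimizer at the origin, and all worst cases range over every dimension $d$.

A matrix is *doubly hyperdominant* if its off-diagonal entries are nonpositive and its row and column sums are nonnegative. These $N\times N$ matrices form a polyhedral cone $\mathcal H_N$. Given data $(y_k,u_k)_{k=0}^{N-1}$, set
$$v_k:=Ly_k-u_k,\qquad w_k:=u_k-my_k,\qquad \langle w,Hv\rangle:=\sum_{i,j}H_{ij}\langle w_i,v_j\rangle .$$
The data are *interpolable* if $u_k=\nabla f(y_k)$ for some $f\in S_{m,L}$ with $\nabla f(0)=0$. By [1, Lemmas 4 and 8], this holds if and only if
$$\langle w,Hv\rangle\ge0\quad\text{for all }H\in\mathcal H_N. \tag{1}$$

### B. Performance Bounds

An algorithm is a linear system
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k \tag{2}$$
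in feedback with $u_k=\nabla f(y_k)$. Here $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$ and $C\in\mathbb R^{1\times n}$. The state $x_k$ is an $n\times d$ matrix, and $u_k,y_k$ are rows. We assume throughout that $(A,B,C)$ is minimal, that is, controllable and observable. An optimization method also has $1$ as an eigenvalue of $A$, so that the minimizer can be shifted. Our upper bounds do not use this property, and all of our examples have it.

**Definition 1.** Let $b_N$ and $g_N$ be the smallest constants such that $\|y_N\|\le b_N\|x_0\|$ and $\|x_N\|\le g_N\|x_0\|$ for all $f\in S_{m,L}$ and all $x_0$. The *asymptotic rate* is $\rho:=\lim g_N^{1/N}=\inf g_N^{1/N}$.

The limit exists because $g_{N+M}\le g_Ng_M$. Theorem 2 shows that it also equals $\lim b_N^{1/N}$.

**Definition 2.** Let $\eta_k$ be the stack of $x_k,u_k,\dots,u_{k+T-2}$. The *window bound* $\rho_T$ is the infimum of those $r>0$ for which there exist $P\succ0$ and $H\in\mathcal H_T$ such that, with $V(\eta):=\operatorname{Tr}(\eta^\top P\eta)$,
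$$V(\eta_1)-r^2V(\eta_0)+\langle w,Hv\rangle\le0 \tag{3}$$
along (2), for all $x_0,u_0,\dots,u_{T-1}$.

This is the matrix inequality of [1, Theorem 2], with the window indexed so that it includes the newest gradient. By (1), $V$ contracts by $r^2$ along the algorithm. Hence $\rho\le\rho_T$.

Write $A_\lambda:=A+\lambda BC$. Then (2) becomes
$$x_{k+1}=A_mx_k+Bw_k,\qquad v_k+w_k=(L-m)y_k .$$
If $x_0=0$, then $v(z)=-\Phi(z)w(z)$, where
$$\Phi(z):=1-(L-m)\,zC(I-zA_m)^{-1}B=\frac{\det(I-zA_L)}{\det(I-zA_m)} .$$
Quadratic functions show that $\rho$ is at least the spectral radius of every $A_\lambda$ with $m\le\lambda\le L$. Minimality makes $\Phi$ nonconstant, so $\rho>0$.

Conversely, let $\Phi$ be any nonconstant real rational function with $\Phi(0)=1$ and $\Phi(1)=L/m$. Choose a minimal realization $(A_m,B,C)$ of it and put $A=A_m-mBC$. Then
$$\det(I-zA)=\det(I-zA_m)\,\frac{L-m\Phi(z)}{L-m}$$
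vanishes at $z=1$. Thus every such $\Phi$ comes from an optimization method.

## III. Technical Results

### A. S-Procedure

The first lemma is the lossless S-procedure of [1], [3], applied to the state.

**Lemma 1.** *If $\gamma>g_N$, there is an $H\in\mathcal H_N$ such that*
$$\|x_N\|^2-\gamma^2\|x_0\|^2+\langle w,Hv\rangle\le0$$
*along (2), for all $x_0$ and all inputs.*

*Proof.* Let $H_1,\dots,H_R$ generate $\mathcal H_N$. Define $F_0:=\gamma^2\|x_0\|^2-\|x_N\|^2$ and $F_i:=-\langle w,H_iv\rangle$. These are linear functions of the Gram matrix $G$ of the rows of $x_0,w_0,\dots,w_{N-1}$.

Let $G\succeq0$ have trace one. If $F_i(G)\le0$ for all $i\geq1$, then by (1) the data form a trajectory of the algorithm. This trajectory is nonzero, so $x_0\ne0$ and $F_0(G)>0$. Hence $\max_{i\ge0}F_i(G)>0$ for every such $G$.

By the minimax theorem, some convex combination $\sum_i\tau_iF_i$ is positive on all such $G$. Taking $w=0$ shows that $\tau_0>0$. Set $H=\sum_{i\ge1}\tau_iH_i/\tau_0$. ∎

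We will test such inequalities on exponential trajectories. Identify $\mathbb R^2$ with $\mathbb C$, and let $r>\rho$ and $|z|=1$. The sequences
$$w_k=(r/z)^k,\qquad x_k=w_k\big((r/z)I-A_m\big)^{-1}B,\qquad v_k=-\Phi(z/r)w_k \tag{4}$$
solve (2), and $x_0\neq0$. Along them,
$$\langle w,Hv\rangle=-\operatorname{Re}[\Phi(z/r)h(z)],\qquad h(z)=\sum_\ell h_\ell z^\ell:=\sum_{i,j}H_{ij}r^{i+j}z^{i-j}. \tag{5}$$
The values $h(r)$ and $h(1/r)$ are positive combinations of the row sums and of the column sums of $H$, respectively. Therefore
$$h_\ell\le0\ \ (\ell\ne0),\qquad h(r)\ge0,\qquad h(1/r)\ge0 . \tag{6}$$
Since $r^\ell+r^{-\ell}\ge2$, it follows that $\sum_{\ell\ne0}|h_\ell|\le h_0$.

### B. Factorization of the Multiplier

**Definition 3.** Let $r>0$ and $\sigma=\sigma(r)$. An *$r$-certificate* is a pair of polynomials $p,q$ with the following properties.

- (i) Their coefficients are nonnegative, $p(0)=q(0)=0$, $p(1/\sigma)\le1$ and $q(1/\sigma)\le1$.
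- (ii) The nonconstant coefficients of $(1-p(z))(1-q(1/z))$ are nonpositive.
- (iii) The function $Z(z):=\dfrac{1-p(z)}{1-q(z)}\,\Phi(z/r)$ is analytic with $\operatorname{Re}Z\ge0$ on $|z|<1$.

We use the Wiener–Hopf factorization for random walks [15, Section XVIII.3] in the following form. Let $\varphi$ be a Laurent polynomial with nonnegative coefficients and $\varphi(1)<1$. Then
$$1-\varphi(z)=\theta\,(1-p(z))(1-q(1/z)), \tag{7}$$
where $\theta>0$ and $p,q$ are polynomials with nonnegative coefficients, $p(0)=q(0)=0$ and $p(1),q(1)<1$. They are the generating functions of the strict ladder heights of the killed walk whose steps have generating function $\varphi$.

**Lemma 2.** *An $r$-certificate exists for every $r>\rho$ with $r\ne1$.*

*Proof.* Choose $N$ and $\gamma$ with $g_N<\gamma<r^N$, and apply Lemma 1 to (4). By (5),
$$\operatorname{Re}[\Phi(z/r)h(z)]>0\quad\text{for }|z|=1.$$
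In particular $h\neq0$, so we may scale $H$ to make $h=1-\varphi$ with $\varphi(z)=\sum_{\ell\ne0}|h_\ell|z^\ell$.

By (6), $\varphi(\sigma)\le1$ and $\varphi(1/\sigma)\le1$. The function $\varphi(t)$ is zero or strictly convex in $\log t$, so $\varphi(t)<1$ for $\sigma<t<1/\sigma$. Take the factorization (7), which gives (ii).

For $1\le t<1/\sigma$ we have $h(t)>0$ and $q(1/t)<1$, and hence $p(t)<1$. The same argument at $1/t$ gives $q(t)<1$. This proves (i).

Finally, $Z$ is analytic on the closed unit disc, because $q(1)<1$ and $r$ exceeds the spectral radius of $A_m$. On the unit circle, $\theta|1-q|^2\operatorname{Re}Z=\operatorname{Re}[\Phi(z/r)h]>0$. The minimum principle gives (iii). ∎

For the rest of this section, a hat denotes the weighting $\hat a_k:=r^{-k}a_k$.

**Lemma 3.** *Let $(p,q)$ be an $r$-certificate. Any interpolable data satisfy, for every $N$,*
$$\sum_{k=0}^N\big\langle((1-q)\hat w)_k,\ ((1-p)\hat v)_k\big\rangle\ge0 .$$

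*Proof.* Let $\mathsf P,\mathsf Q$ be the lower triangular Toeplitz matrices of $p,q$ on the indices $0,\dots,N$. Put $W:=(I-\mathsf Q)^\top(I-\mathsf P)$ and $R:=\operatorname{diag}(r^{-k})$. The sum equals $\langle w,RWR\,v\rangle$, so by (1) it suffices to show that $RWR\in\mathcal H_{N+1}$.

The entry $W_{ij}$ is the coefficient of $z^{i-j}$ in $(1-p(z))(1-q(1/z))$, minus $\sum_{k>N}q_{k-i}p_{k-j}$. By (i) and (ii), it is nonpositive for $i\ne j$.

By (i), the numbers $\pi_k:=1-\sum_{j\le k}p_jr^j$ are nonnegative and nonincreasing. The $k$th row sum of $RWR$ is
$$r^{-2k}\Big(\pi_k-\sum_{j=1}^{N-k}q_jr^{-j}\pi_{k+j}\Big)\ge r^{-2k}\pi_k\,(1-q(1/r))\ge0 .$$
Exchanging $p$ and $q$ gives the column sums. ∎

### C. Energy Estimate

The next lemma is the main step. Its conclusion does not involve $p$, $q$ or $Z$, and it requires no margin in the inequality $\operatorname{Re}Z\ge0$.

**Lemma 4.** *Suppose an $r$-certificate exists. Let $f\in S_{m,L}$, and run (2) from $x_0=0$ with $u_k=\nabla f(y_k)+e_k$. Then*
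$$\|y_N\|\le\frac{34}{L-m}\sum_{k<N}s_{N-k}(r)\,r^{N-k}\|e_k\| .$$

*Proof.* Define $a:=(1-q)\hat w$ and $c:=-(1-p)\hat v$. Since $x_0=0$, we have $c=Za$. Let
$$E_k:=\sum_{j\le k}\langle a_j,c_j\rangle,\qquad E_{-1}:=0.$$

We first bound the signals by this energy. On finitely supported sequences, consider the symmetric form
$$[a',a'']:=\tfrac12\sum_k\big(\langle a'_k,(Za'')_k\rangle+\langle (Za')_k,a''_k\rangle\big).$$
It is positive semidefinite, by Parseval's identity for $Z(tz)$ and the limit $t\uparrow1$. If $a^{k}$ denotes $a$ truncated after time $k$, then $E_k=[a^k,a^k]\geq0$.

Let $\delta$ be the sequence equal to a unit vector $\xi$ at time $k$ and to zero elsewhere. Since $Z(0)=1$,
$$[\delta,\delta]=1,\qquad 2[a^{k-1},\delta]=\langle c_k-a_k,\xi\rangle,\qquad 2[a^{k},\delta]=\langle c_k+a_k,\xi\rangle .$$
The Cauchy–Schwarz inequality gives $\|c_k-a_k\|\le2\sqrt{E_{k-1}}$ and $\|c_k+a_k\|\le2\sqrt{E_k}$. Hence
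$$\|a_k\|,\ \|c_k\|\le\sqrt{E_{k-1}}+\sqrt{E_k}. \tag{8}$$

Next we bound the energy. Fix $K$, and put $\varepsilon_K:=\sum_{k\le K}\|\hat e_k\|$ and $M:=\max_{k\le K}\sqrt{E_k}$. The exact gradients correspond to the sequences $v+e$ and $w-e$. With $\alpha:=(1-q)\hat e$ and $\beta:=(1-p)\hat e$, Lemma 3 gives
$$\sum_{j\le k}\langle a_j-\alpha_j,\ c_j-\beta_j\rangle\le0 .$$
Since $p(1),q(1)\le1$, both $\sum_{j\le K}\|\alpha_j\|$ and $\sum_{j\le K}\|\beta_j\|$ are at most $2\varepsilon_K$. Expanding the inner products and using (8), we obtain
$$M^2\le8\varepsilon_KM+4\varepsilon_K^2 .$$
Thus $M\le(4+\sqrt{20})\varepsilon_K$, and (8) gives $\|a_K\|,\|c_K\|\le17\varepsilon_K$.

Finally we recover the iterates from
$$(L-m)\hat y=\frac{a}{1-q}-\frac{c}{1-p}.$$
The coefficients of $1/(1-p)$ satisfy $\nu_0=1$ and $\nu_j=\sum_ip_i\nu_{j-i}$. By (i) and induction, $0\le\nu_j\le\sigma^j$. The same holds for $q$. Therefore
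$$(L-m)\|\hat y_N\|\le34\sum_{j=0}^N\sigma^j\varepsilon_{N-j}=34\sum_{k=0}^Ns_{N-k}(r)\|\hat e_k\| .$$
As $y_N$ does not depend on $e_N$, we may take $e_N=0$. ∎

## IV. Performance Bound

### A. Propagation of Errors

**Theorem 1.** *Let an algorithm have asymptotic rate $\rho$ on $S_{m,L}$. Run it from $x_0=0$ with $u_k=\nabla f(y_k)+e_k$, where $f\in S_{m,L}$. Then*
$$\|y_N\|\le\frac{34}{L-m}\sum_{k<N}s_{N-k}(\rho)\,\rho^{N-k}\|e_k\| .$$

*Proof.* Combine Lemmas 2 and 4, and let $r\downarrow\rho$. ∎

The degrees of the certificates may grow without bound as $r\downarrow\rho$. This causes no loss, because the bound in Lemma 4 does not depend on them.

### B. Worst Case Performance

**Theorem 2.** *There are constants $K_1,K_2$, given explicitly by $(A,B,C,m,L)$, such that for all $N$,*
$$\rho^{N+n}/K_1\le b_N\le K_2\,s_N(\rho)\,\rho^N .$$
*In particular, $b_N=\Theta(\rho^N)$ if $\rho\neq1$, and $b_N=O(N)$ if $\rho=1$.*

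*Proof.* Let $g:=\max\{1,\|A\|+L\|B\|\|C\|\}$. Then $g_j\le g^j$ and $\rho\le g$.

By observability, $x_{N+n}$ is a fixed linear function of the $y_{N+j}$ and $u_{N+j}$ with $0\le j<n$. Since $\|u_k\|\le L\|y_k\|$, this gives a constant $\Gamma_1$ with $\|x_{N+n}\|\le\Gamma_1\sum_{j<n}\|y_{N+j}\|$. Restarting the algorithm at $x_j$ shows that $\|y_{N+j}\|\le b_Ng^j\|x_0\|$. Hence
$$\rho^{N+n}\le g_{N+n}\le K_1b_N,\qquad K_1:=n\Gamma_1g^{n-1}. \tag{9}$$

By controllability, there are inputs $u_{-n},\dots,u_{-1}$, linear in $x_0$, that steer $x_{-n}=0$ to $x_0$. Regard them as inexact gradients with errors $e_k:=u_k-\nabla f(y_k)$. Then
$$\sum_{k<0}\|e_k\|\le\sum_{k<0}\big(\|u_k\|+L\|y_k\|\big)\le\Gamma_2\|x_0\|,$$
with $\Gamma_2$ independent of $f$. Apply Theorem 1 from time $-n$, with $e_k=0$ for $k\ge0$. Since $s_{N+n}\le(n+1)s_N$, the upper bound holds with $K_2:=34(n+1)g^n\Gamma_2/(L-m)$. ∎

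The same proof, with Lemma 4 in place of Theorem 1, gives $b_N=O(Nr^N)$ whenever an $r$-certificate exists. Together with (9), this shows that
$$\text{an $r$-certificate implies }\rho\le r. \tag{10}$$

We note three consequences.

*Estimating the rate.* One solution of the finite step problem in [1] bounds the rate on both sides:
$$\Big(\frac{b_N}{K_2(N+1)}\Big)^{1/N}\le\rho\le(K_1b_N)^{1/(N+n)} .$$
Both bounds are within $O((\log N)/N)$ of $\rho$. In particular, if $\rho>1$, then some finite $N$ certifies divergence.

*Critical damping.* Suppose some $A_\lambda$, $m\le\lambda\le L$, has a repeated eigenvalue of modulus $\mu\in(0,1)$. By minimality, this eigenvalue has a nontrivial Jordan block and $b_N\ge\|CA_\lambda^N\|=\Omega(N\mu^N)$. Theorem 2 then forces $\rho>\mu$. Hence a method that is critically damped at its rate on quadratics is strictly slower on $S_{m,L}$. This applies to the standard tunings of Polyak and Nesterov for every $L/m>1$.

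*Relative errors.* Suppose $\rho<1$ and $\|e_k\|\le\delta\|\nabla f(y_k)\|$ for $k\geq0$, where $\delta=(1-m/L)(1-\rho)^2/34$. The steering argument and Theorem 1 show that $Y_k:=\rho^{-k}\|y_k\|$ satisfies
$$Y_N\le O(\|x_0\|)+(1-\rho)\sum_{k<N}Y_k.$$
Thus the method still converges, at rate $\rho(2-\rho)<1$ or faster.

### C. Worst Case Examples

The triple momentum method [16] has
$$\Phi(z)=\frac{1+\bar\rho z}{(1-\bar\rho z)(1-\bar\rho^2z)},\qquad\bar\rho=1-\sqrt{m/L}. \tag{11}$$
The pair $p=\bar\rho z$, $q=0$ is a $\bar\rho$-certificate, with $Z=(1+z)/(1-z)$. Since $\bar\rho$ is an eigenvalue of $A_m$, (10) gives $\rho=\bar\rho$.

Take $f=\frac m2\|y\|^2$ and a single error $e_0$. Then $(L-m)y(z)=(1-\Phi(z))e_0$, and for $N\ge1$,
$$(L-m)\|y_N\|=\rho^N\Big(\rho^N+2\sum_{j<N}\rho^j\Big)\|e_0\|\ge s_N(\rho)\rho^N\|e_0\| .$$
Theorem 1 is therefore sharp up to the factor 34, for every $N\geq1$ and every $\rho\in(0,1)$.

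For the case $\rho=1$, take $m=1$, $L=4$ and $\Phi(z)=(1+z)^2$. This is the method
$$y_{k+1}=\tfrac23\big(y_k-\nabla f(y_k)\big)+\tfrac13\big(y_{k-1}-\nabla f(y_{k-1})\big).$$
The pair $p=0$, $q=z^2$ is a $1$-certificate, and $A_L$ has a Jordan block of size two at $-1$. Hence $\rho=1$ and $b_N=\Theta(N)$.

## V. Asymptotic Bounds

We now compare the window bound with the true rate.

**Theorem 3.**

*(a) For every algorithm, all $0<m<L$ and all $T\ge1$,*
$$\rho\le\rho_T\le\rho\,(8T+8)^{4/T}.$$

*(b) For every sufficiently large $T$, there are $0<m<L$ and an optimization method with $\rho<1$ and*
$$\rho_T\ge\rho\,T^{1/(10T)}.$$

*Thus the supremum of $\log(\rho_T/\rho)$ over all algorithms and condition ratios is $\Theta((\log T)/T)$.*

*Proof of (a).* We first show that $\rho_T\le g_T^{1/T}$. Let $r^T>g_T$, take $H$ from Lemma 1 with $\gamma=r^T$, and use the standard averaged function
$$V(\eta_0):=\sum_{j=0}^{T-1}r^{2(T-1-j)}\|x_j\|^2 .$$
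It is positive definite because $B\ne0$. Moreover, $V(\eta_1)-r^2V(\eta_0)=\|x_T\|^2-r^{2T}\|x_0\|^2$, so (3) holds.

Neither $\rho$ nor $\rho_T$ depends on the state coordinates. It therefore suffices to find coordinates in which $g_T\le(8T+8)^4\rho^T$.

Now set $r:=\rho(1+1/T)$. For a sequence $a$, write $\|a\|_r^2:=\sum_kr^{-2k}\|a_k\|^2$. By Theorem 1 and Young's convolution inequality, every run from rest with gradient errors $e$ satisfies
$$(L-m)\|y\|_r\le\Lambda\|e\|_r,\qquad\Lambda:=34\sum_{j\ge1}(j+1)(\rho/r)^j. \tag{12}$$
Summing the series gives $1+\Lambda\le34(T+1)^2$.

Let $|x|$ be the infimum of $\|w^-\|_r$ over all finitely supported inputs $w^-=(w_k)_{k<0}$ that steer the system from rest to $x_0=x$. Then $|x|^2=\operatorname{Tr}(x^\top\mathcal W^{-1}x)$, where
$$\mathcal W:=\sum_{j\ge1}r^{-2j}A_m^{j-1}BB^\top(A_m^{j-1})^\top\succ0 .$$
So $|\cdot|$ is the Frobenius norm in suitable state coordinates.

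Take such an input $w^-$, and from time $0$ onward run the algorithm on $f\in S_{m,L}$. We use (12) twice.

- Before time $0$, the trajectory is a run on $\frac m2\|y\|^2$ with errors $w^-$. Hence $(L-m)\|(y_k)_{k<0}\|_r\le\Lambda\|w^-\|_r$.
- The whole trajectory is a run on $f$ with errors $e_k=w_k-(\nabla f(y_k)-my_k)$, which vanish for $k\ge0$.

Since $\|\nabla f(y)-my\|\le(L-m)\|y\|$, the first observation gives $\|e\|_r\le(1+\Lambda)\|w^-\|_r$. The second then gives $\|w\|_r\le(1+\Lambda)\|e\|_r$.

The input $(w_k)_{k<T}$ steers the system from rest to $x_T$, so $|x_T|\le r^T\|w\|_r$. Taking the infimum over $w^-$, we obtain
$$|x_T|\le34^2(T+1)^4(1+1/T)^T\rho^T|x_0|\le(8T+8)^4\rho^T|x_0| .\qquad∎$$

The lower bound uses a necessary condition for (3). Suppose $r>\rho_T$, so that (3) holds at some rate below $r$. Along (4) we have $V(\eta_1)=r^2V(\eta_0)>0$. By (5), there is then an $H\in\mathcal H_T$ with
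$$\operatorname{Re}[\Phi(z/r)h(z)]>0\quad\text{for }|z|=1. \tag{13}$$
Here $h_\ell=0$ for $|\ell|\ge T$. We construct a method whose certificate needs lag $T$. We also give it a pseudorandom phase, so that shorter lags cannot compensate.

*Proof of (b).* All implied constants below are absolute. Let $J$ be a power of two with $T^{1/4}\le J<2T^{1/4}$. The Rudin–Shapiro signs $\epsilon_0,\dots,\epsilon_{J-1}\in\{\pm1\}$ satisfy $|\sum_j\epsilon_je^{ij\omega}|\le\sqrt{2J}$ for all $\omega$ [17].

Let $\psi$ be the odd $2\pi$-periodic function equal to $\epsilon_j$ on $(\pi j/J,\pi(j+1)/J)$. It has at most $2J$ jumps per period. Its Fourier coefficients therefore satisfy
$$\psi_0=0,\qquad|\psi_\ell|\le\min\{\sqrt{2/J},\ J/|\ell|\}. \tag{14}$$

Let the jumps be $2\tau_j=\pm2$, at the points $\omega_j$, and define
$$Z(z):=\prod_j(1-ze^{-i\omega_j})^{-\tau_j}.$$
Since $\psi$ is odd, $Z$ is a real rational function. Integration by parts gives $\log Z(z)=i\pi\sum_{\ell\ge1}\psi_\ell z^\ell$. Hence, for $t<1$,
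$$\arg Z(te^{i\omega})=\tfrac\pi2\,\psi^{(t)}(\omega),$$
where $\psi^{(t)}$ is the Poisson integral of $\psi$. In particular, $\operatorname{Re}Z>0$ on the unit disc.

Put $\bar\rho:=2^{-1/T}$. Replacing $\psi$ by $-\psi$ replaces $Z$ by $1/Z$, so we may assume $Z(\bar\rho)\ge1$. Define
$$\Phi(z):=\frac{Z(\bar\rho z)}{1-z^T/4},\qquad m:=1,\qquad L:=\Phi(1)>1 .$$
By Section II-B, this defines an optimization method. The pair $p=z^T/2$, $q=0$ is a $\bar\rho$-certificate, so $\rho\le\bar\rho<1$ by (10).

Let $t:=T^{-1/(10T)}$ and $r:=\bar\rho/t$. It suffices to show that $\rho_T\ge r$. Suppose instead that $r>\rho_T$, so that (13) holds. With $\delta:=t^T/2=T^{-1/10}/2$,
$$\Phi(z/r)=\frac{Z(tz)}{1-\delta z^T}.$$
At $z=e^{i\omega}$, its phase is $\vartheta=\frac\pi2\psi^{(t)}+\delta\sin T\omega+O(\delta^2)$.

By (14) and Parseval's identity,
$$\|\psi^{(t)}-\psi\|_{L^2}^2=O\Big(J^2\sum_{\ell\ne0}\min\{\log^2(1/t),\ell^{-2}\}\Big)=O\big(J^2\log(1/t)\big)=O(T^{-1/4}).$$
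Also $\delta^2=O(T^{-1/8})$ and $e^{i\pi\psi/2}=i\psi$. Consequently,
$$e^{i\vartheta}=i\psi-\delta\psi\sin T\omega+O_{L^1}(T^{-1/8}).$$

Multiply by the weight $\chi:=1+\psi\sin T\omega\in[0,2]$. Using $\psi^2=1$, we get
$$e^{i\vartheta}\chi=i\psi+i\sin T\omega-\delta\psi\sin T\omega-\delta\sin^2T\omega+O_{L^1}(T^{-1/8}).$$
By (14), all Fourier coefficients of the first and third terms are $O(T^{-1/8})$. At frequencies $|\ell|<T$, the second term contributes nothing. The fourth contributes only $-\delta/2$, at $\ell=0$.

Since $\sum_{\ell\ne0}|h_\ell|\le h_0$ and $h_0>0$, it follows that
$$\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\big[e^{i\vartheta}h(e^{i\omega})\big]\chi\,d\omega=h_0\Big(-\frac{T^{-1/10}}4+O(T^{-1/8})\Big).$$
This is negative for large $T$, whereas (13) makes the integrand nonnegative. The contradiction shows that $\rho_T\ge r$. ∎

The method in part (b) changes with $T$. For a fixed method with $\rho\ne1$, the inequality $\rho_T\le g_T^{1/T}$, together with (9) and Theorem 2, gives $\rho_T=\rho+O(1/T)$. The numerical results in [1] raised the possibility that a sufficiently long window is exact. In general it is not.

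**Proposition 1.** *For the triple momentum method, $\rho_T>\rho$ for every $T$ and every $L/m>1$.*

*Proof.* Suppose $\rho_T=\rho$. Then (13) holds for every $r>\rho$. Normalize $h_0=1$. This bounds the diagonal of $H$, and hence all of $H$.

Multiply (13) by the squared modulus of the denominator of $\Phi(z/r)$ in (11), and pass to a limit along a sequence $r\downarrow\rho$. This gives an $H\in\mathcal H_T$ whose function $h$, formed at $r=\rho$, has $h_0=1$ and
$$\operatorname{Re}\big[(z-\rho-z^{-1}+\rho z^{-2})\,h(z)\big]\ge0\quad\text{for }|z|=1 .$$
Averaging over the circle gives $h_{-1}-\rho-h_1+\rho h_2\ge0$, so $h_1\le-\rho$. By (6), this forces $h(z)=1-\rho z$.

Now $h(1/\rho)=0$, so every column sum of $H$ vanishes. The row sums are nonnegative and have the same total, so they vanish too. This gives $h(\rho)=0$, which contradicts $h(\rho)=1-\rho^2$. ∎

## VI. Conclusion

The asymptotic rate of a time-invariant method bounds the propagation of its gradient errors, with a constant that is the same for all methods. Consequently, the finite step bound stays within constant factors of $\rho^N$ whenever $\rho\ne1$. A window of $T$ gradients determines $\rho$ to relative accuracy $O((\log T)/T)$, regardless of the order of the method, and this order of accuracy cannot be improved uniformly.

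The numerical constants have not been optimized. Our arguments also rely on the worst case being taken over all dimensions. We do not know whether Theorem 2 remains true when $b_N$ and $\rho$ are both defined in a fixed dimension, such as $d=1$.
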